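# The Optimal Exponent of Grassmannian Hashing

Claude

*Autonomous unpublished manuscript*

## Abstract

Searching a database of linear subspaces for one close to a query subspace is a basic task in recognition. Wang, Atev, Wright and Lerman showed that locality sensitive hashing solves it in time proportional to $n^\rho$ for some $\rho<1$. Their exponent depends on the ambient dimension $D$, and for queries of dimension $k>1$ they need a very small radius $R$ and an approximation factor $c>\sqrt k$. We determine the best possible exponent. For $k$-dimensional queries, $d$-dimensional database subspaces ($k\le d$), any $c>1$, and any $R$ with $cR<\pi\sqrt k/2$, it is

$$\rho_*=\frac{\tan^2\big(R/(2\sqrt k)\big)}{\tan^2\big(cR/(2\sqrt k)\big)}<\frac1{c^2}.$$

Thresholding the singular values of random projections approaches $\rho_*$ with collision probabilities independent of $D$, at a cost linear in $D$ and exponential in $kd$. As $D\to\infty$, no family whose near collision probability is $e^{-o(D)}$ does better. For fixed $k,d,c,R$, we also give a search structure that adapts to the database and has query exponent at most $\tan^2(\pi/(4c))+\eta$, for any $\eta>0$.

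## 1. Introduction

How much harder is it to search among subspaces than among points? In computer vision, an object or a set of images is often modeled by a low-dimensional subspace of a high-dimensional space $\mathbb R^D$. Two such models are compared through their principal angles, and the Euclidean norm of the vector of angles is the geodesic distance on the Grassmannian.

For points in Euclidean space, the power of hashing is well understood. With approximation factor $c$, locality sensitive hashing (LSH) [10] attains the query exponent $1/c^2$ [1], and this is optimal unless the collision probabilities are tiny [15]. Hashing that depends on the database attains $1/(2c^2-1)$ [3]. For hashing on the sphere, see [2, 3] and the recent account [5].

Less is known for subspaces. Basri, Hassner and Zelnik-Manor [4] replace each subspace by its projection matrix and apply point search. Combined with [1] or [3], this gives nearly the Euclidean exponents when the subspaces have equal dimension and the radius is small. At larger radii, however, it can erase the difference between near and far pairs (see §5). Other work treats points against affine lines [13], or flat queries against points [14]. There only one distance has to be controlled, rather than a vector of angles.

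Wang, Atev, Wright and Lerman [16] hash subspaces directly, by thresholding the angle to a random line. They prove that this is locality sensitive for line-subspace queries. They also prove it for subspaces of equal dimension $k$, provided that $c>\sqrt k$ and $R$ is sufficiently small. Their exponent is given by an integral depending on $D$, and it is bounded explicitly only in two limiting cases. In high dimension a random line almost never passes their threshold, as noted in [12].

**Contributions.** We strengthen Theorems 3.2 and 3.3 of [16] as follows. Throughout, $cR$ is less than $\pi\sqrt k/2$, the largest possible distance.

- We construct LSH families for every $c>1$, every such $R$ and all $k\le d$. Their exponents approach $\rho_*$, which depends on neither $D$ nor $d$ (Theorem 3.2). For fixed $c$ and $R/\sqrt k$, this gives query time $Dn^{\rho_*+o(1)}$ whenever $kd=o(\log n)$ (Theorem 3.4).
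- We prove that $\rho_*$ is optimal as $D\to\infty$, when $d=o(D)$ and near pairs collide with probability $e^{-o(D)}$ (Theorem 3.3).
- For fixed $k,d,c,R$, we obtain a smaller exponent by adapting to the database. It is independent of $k$, $d$ and $D$ (Theorem 3.5).

For $k=1$, these upper exponents can also be reached by covering each database subspace with finitely many unit vectors and using point search on the sphere. The main new case is $k\ge2$. There a given distance can be divided among the principal angles in many ways, and one family must handle all of them.

**Organization of this paper.** In §2 we fix notation. In §3 we define the hash family and state the theorems. The data-dependent algorithm is described in §4, and §5 compares the exponents with earlier ones. We conclude in §6 and give the proofs in §7.

## 2. Problem Formulation and Preliminaries

**The Grassmannian.** Let $\mathrm G(D,d)$ be the set of $d$-dimensional linear subspaces of $\mathbb R^D$. For a subspace $L$, let $Q_L$ be a matrix whose columns form an orthonormal basis of $L$, and let $\Pi_L$ be the orthogonal projection onto $L$.

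Let $k\le d$, $L_1\in\mathrm G(D,k)$ and $L_2\in\mathrm G(D,d)$. The singular value decomposition of $Q_{L_1}^TQ_{L_2}$ gives orthonormal bases $a_1,\dots,a_k$ of $L_1$ and $b_1,\dots,b_d$ of $L_2$ with

$$a_i\cdot b_j=\delta_{ij}\cos\theta_i,\qquad \theta_i\in[0,\pi/2]. \tag{1}$$

The $\theta_i$ are the *principal angles*, and $\mathrm{dist_G}(L_1,L_2)=|\theta|=(\sum_i\theta_i^2)^{1/2}$.

**Approximate Subspace Search.**

**Definition 2.1.** Let $X\subset\mathrm G(D,d)$ have $n$ elements. A randomized data structure solves *$(R,c)$-approximate subspace search* if, for each query in $\mathrm G(D,k)$ within distance $R$ of $X$, it returns with probability at least $1/2$ an element of $X$ at distance less than $cR$.

We count operations on real numbers. A singular value decomposition of an $a\times b$ matrix, $a\ge b$, is charged $O(ab^2)$ operations.

**Locality Sensitive Hashing.**

**Definition 2.2.** A random function $h$ on $\mathrm G(D,k)\cup\mathrm G(D,d)$, jointly measurable and with values in a countable set, is *$(R,cR,p_1,p_2)$-sensitive* if for all $L_1\in\mathrm G(D,k)$ and $L_2\in\mathrm G(D,d)$,

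$$\begin{aligned}
\mathbb P[h(L_1)=h(L_2)]&\ge p_1 &&\text{when } \mathrm{dist_G}(L_1,L_2)\le R,\\
\mathbb P[h(L_1)=h(L_2)]&\le p_2 &&\text{when } \mathrm{dist_G}(L_1,L_2)\ge cR.
\end{aligned}$$

We require $0<p_2<p_1<1$. The *exponent* is $\rho=\log p_1/\log p_2$.

**Theorem 2.3** ([10]; see also [16, Theorem 2.3]). *Given such a family, $(R,c)$-approximate subspace search can be solved with $O(n^\rho/p_1)$ tables of $n$ entries, each keyed by $\lceil\log_{1/p_2}n\rceil$ functions from the family. A query evaluates these functions and computes $O(n^\rho/p_1)$ distances.*

From now on $c>1$, and we write

$$r=\frac R{\sqrt k},\qquad \tau(\theta)=\tan^2\frac\theta2=\frac{1-\cos\theta}{1+\cos\theta},\qquad \rho_*=\frac{\tau(r)}{\tau(cr)},\qquad \kappa=\frac1{\rho_*}.$$

We always assume $0<cr<\pi/2$. Since $(\tan x)/x$ is increasing, $\rho_*<1/c^2$. We apply $\tau$ to vectors entrywise and put $\langle\lambda,y\rangle=\frac1k\sum_i\lambda_iy_i$. A *Gaussian* vector or matrix has independent standard normal entries.

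## 3. Hashing Linear Subspaces

As in ball carving and spherical hashing [1, 2], we label an object by the first random test that it passes. Our test compares $k$ singular values with $k$ thresholds. Each choice of thresholds suits one profile of principal angles, so we choose the thresholds at random as well.

Call $\lambda\in[0,\infty)^k$ *admissible* if

$$\langle\lambda,\tau(\psi)\rangle\ge1\quad\text{for all }\psi\in[0,\pi/2]^k\text{ with }|\psi|\ge cR. \tag{2}$$

Put $\Lambda=11\kappa^{3/2}/(cr)^2$. For $u\ge1$, let $\mathcal W_u$ be the set of admissible vectors whose entries are multiples of $1/u$ in $[0,\Lambda+1]$. This finite set does not depend on $D$ or $d$, and it is nonempty by Lemma 7.1.

**Definition 3.1.** A function $h$ from the family $\mathcal H_u$ is drawn as follows.

1. Choose $\lambda$ uniformly from $\mathcal W_u$, and set $t_i=u\sqrt{2d\lambda_i}$ for $i=1,\dots,k$.
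2. Draw independent Gaussian $D\times k$ matrices $G_1,\dots,G_N$, where $N=\lceil e^{(\Lambda+2)kdu^2}\rceil$.
3. Say that $L$ *accepts* $G$ if, for each $i\le k$, the $i$-th largest singular value of $Q_L^TG$ is at least the $i$-th largest of $t_1,\dots,t_k$.
4. Let $h(L)$ be the least $j$ such that $L$ accepts $G_j$, or $0$ if there is none.

The value $h(L)$ does not depend on the choice of $Q_L$. It can be computed in $O(DkdN)$ operations.

**Main Properties.** The first theorem gives the exponent $\rho_*+O(1/u)$, uniformly in all three dimensions.

**Theorem 3.2.** *Let $c>1$ and $0<cr<\pi/2$. There are constants $C$ and $u_0$, depending only on $c$ and $r$, with the following property. For all $u\ge u_0$ and $1\le k\le d\le D$, with $R=r\sqrt k$, the family $\mathcal H_u$ is $(R,cR,p_1,p_2)$-sensitive, where*

$$p_1=e^{-kd(\rho_*u^2+Cu)},\qquad p_2=e^{-kd(u^2-Cu)}.$$

The second theorem shows that $\rho_*$ cannot be lowered.

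**Theorem 3.3.** *Fix $c>1$ and $r$ with $0<cr<\pi/2$. Let $D\to\infty$, with $k\le d=o(D)$ and $R=r\sqrt k$. Every sequence of $(R,cR,p_1,p_2)$-sensitive families with $\log(1/p_1)=o(D)$ satisfies*

$$\liminf_{D\to\infty}\frac{\log p_1}{\log p_2}\ge\rho_*.$$

*This remains true if queries and database elements are hashed by different functions.*

The condition on $p_1$ excludes only families for which the factor $1/p_1$ in Theorem 2.3 is exponential in $D$. A similar condition appears in the Euclidean lower bound [15].

**Algorithmic Implications.** Since the constants in Theorem 3.2 do not depend on $k$ and $d$, these dimensions may grow with $n$.

**Theorem 3.4.** *Fix $c>1$ and $r$ with $0<cr<\pi/2$. If $R=r\sqrt k$ and $kd=o(\log n)$, then $(R,c)$-approximate subspace search can be solved with query time $Dn^{\rho_*+\delta}$ and space $n^{1+\rho_*+\delta}+O(nDd)$, where $\delta=O\big((kd/\log n)^{1/3}\big)$.*

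*Proof.* Take $u=(\log n/(kd))^{1/3}$, so that $kdu^2=(\log n)/u$. Then $N$, $1/p_1$, $kd$ and $\lceil\log_{1/p_2}n\rceil$ are all $n^{O(1/u)}$, and $\rho=\rho_*+O(1/u)$. Apply Theorem 2.3. The hash functions themselves occupy $Dn^{\rho_*+O(1/u)}=O(Dn)$ space. ∎

Theorem 3.3 concerns functions chosen without seeing the database. To go below it, we adapt to the data. Define

$$R_0=\min\Big\{R,\frac\pi{2c}\Big\},\qquad M_0=\frac{1-\cos cR_0}{1-\cos R_0},\qquad \rho_0=\frac1{2M_0-1}. \tag{3}$$

**Theorem 3.5.** *Fix $k\le d$, $c>1$, $R>0$ and $\eta>0$. Then $(R,c)$-approximate subspace search can be solved with expected query time $O(Dn^{\rho_0+\eta})$, space $O(Dn^{1+\rho_0+\eta})$, and preprocessing time polynomial in $n$ and $D$. The implied constants depend on $k,d,c,R,\eta$.*

On $(0,\pi/(2c)]$, both $(1-\cos c\theta)/(1-\cos\theta)$ and $\tau(\theta)/\tau(c\theta)$ are strictly decreasing. This follows by logarithmic differentiation, because $x\cot x$ decreases and $x/\sin x$ increases. Comparing with the values at $\theta=\pi/(2c)$ gives

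$$\rho_0\le\tan^2\frac\pi{4c}<\rho_*<\frac1{c^2}.$$

As $R\to0$, $\rho_0$ tends to $1/(2c^2-1)$.

## 4. Algorithm: Data-Dependent Grassmannian Hashing

For Theorem 3.5, we represent a subspace by tuples of its unit vectors and approximate several Euclidean distances at once. An *item* is an $s$-tuple $v=(v^1,\dots,v^s)$ of unit vectors in $\mathbb R^D$. A query $x$ has the same form.

**Proposition 4.1.** *Fix $s\ge1$, $M>1$, $\varepsilon\in(0,1)$ and $\rho>1/(2M-1)$. Any $n$ items can be preprocessed in polynomial time into $O(Dn^{1+\rho})$ space, so that a query produces a list of items in expected time $O(Dn^\rho)$. For every query $x$ and every stored item $v_*$, with probability at least $1/2$ the list contains an item $v$ such that*

$$|x^i-v^i|^2\le M|x^i-v_*^i|^2+\varepsilon\quad\text{for all } i\le s. \tag{4}$$

The algorithm alternates between removing clusters and hashing what remains. This scheme is due to Andoni and Razenshteyn [3], and we adapt it to tuples. Indyk's general method for products of metrics [11] would lose a factor $\log\log n$ in the approximation.

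**Parameters.** Let $\theta_0=\arccos(1-1/M)$, so that $\tau(\theta_0)=1/(2M-1)$. Choose $\varphi_0\in(\theta_0,\pi/2)$ with $\tau(\theta_0)/\tau(\varphi_0)<\rho$. By Theorem 3.2 with $k=d=1$ and $u$ large, there is a $(\theta_0,\varphi_0,p_1,p_2)$-sensitive family on lines such that

$$p_2\le\frac1{4s},\qquad \rho':=\frac{\log S}{\log(1/(2p_2))}<\rho,\qquad\text{where } S=s\lceil2/p_1\rceil.$$

Set $\delta=\varepsilon/8$, $\xi=p_2\delta^2\cos^2\varphi_0$ and $H=\lceil\log n/\log(1/(2p_2))\rceil$.

We build a tree. Each node has a nonempty set $P$ of items, a subspace $K$ and a level $\ell$, and satisfies

$$|\Pi_K(v^i-w^i)|\le\delta\quad\text{for all }v,w\in P\text{ and } i\le s. \tag{5}$$

At such a node we write $y_\perp=y-\Pi_Ky$. The root has all the items, $K=\{0\}$ and level $0$. Each node uses fresh randomness.

**Algorithm 1: Preprocessing a node $(P,K,\ell)$**

1. If $\ell=H$, store $P$ and stop. Otherwise set $P'=P$.
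2. While $|P'|>p_2|P|$ and there is a unit vector $z\perp K$ for which the average of $\sum_i(z\cdot v^i)^2$ over $P'$ exceeds $\xi$:
   - Remove from $P'$ all items with $\sum_i(z\cdot v^i)^2\ge\xi/2$.
   - Use a grid in $K'=K+\mathrm{span}(z)$ to divide these items into parts that satisfy (5) for $K'$.
   - Make each part a *cluster child*, with subspace $K'$ and level $\ell$.
3. If $|P'|\le p_2|P|$, create the child $(P',K,\ell+1)$, unless $P'$ is empty, and stop.
4. Otherwise store a uniformly random *sample* item from $P'$. For each $i\le s$, draw $\lceil2/p_1\rceil$ hash functions. Apply each one to the lines $\mathrm{span}(v^i_\perp)$ of the items $v\in P'$ with $|v^i_\perp|\ge\delta$. Make each nonempty bucket a child, with subspace $K$ and level $\ell+1$.

**Algorithm 2: Searching a node with query $x$**

1. At level $H$, output $P$ and stop. Otherwise output the sample, if there is one.
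2. Search all children created in steps 2 and 3 of Algorithm 1.
3. For each $i$ with $x^i_\perp\ne0$ and each hash function drawn for $i$, search the bucket to which $\mathrm{span}(x^i_\perp)$ hashes.

## 5. Comparison of Exponents

Our comparison is analytic, and we report no experiments. The projection matrices used in [4] satisfy

$$\|\Pi_{L_1}-\Pi_{L_2}\|_F^2=(d-k)+2\sum_i\sin^2\theta_i.$$

Suppose $cR\le\pi/2$. Pairs with one nonzero angle show that this embedding separates near from far pairs by a factor of at most

$$\tilde c=\frac{\sin cR}{\sin R}=\sqrt{M_0}\,\frac{\cos(cR/2)}{\cos(R/2)}<\sqrt{M_0}<c.$$

Using [1] and [3] as black boxes, and ignoring arbitrarily small additive terms, we obtain the following.

| Method | Query exponent |
|---|---|
| Projection matrices with Euclidean LSH [4, 1] | at least $1/\tilde c^{\,2}>1/c^2$ |
| Theorem 3.2 | $\rho_*<1/c^2$ |
| Projection matrices with data-dependent hashing [4, 3] | at least $1/(2\tilde c^{\,2}-1)>\rho_0$ |
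| Theorem 3.5 | $\rho_0$ |

For example, take $k=d=2$, $c=\sqrt2$ and $R=\pi/\sqrt8$. The angles $(\pi/4,\pi/4)$ give distance $R$, and the angles $(\pi/2,0)$ give distance $cR$. In both cases $\sum_i\sin^2\theta_i=1$, so distances between projection matrices cannot distinguish them. Theorem 3.3 of [16] does not apply either. Here $\rho_*\approx0.446$ and $\rho_0\approx0.385$.

## 6. Conclusion

In high ambient dimension, the optimal LSH exponent for the geodesic distance is $\tau(R/\sqrt k)/\tau(cR/\sqrt k)$. The hardest pairs are those whose principal angles are all equal.

Several questions remain. Our hash functions take time exponential in $kd$, and our constants deteriorate as $R\to0$, so we make no claim of practical efficiency. We also prove no lower bound matching Theorem 3.5.

## 7. Appendix

We use three standard facts. Let $Z$ be a Gaussian vector in $\mathbb R^\nu$.

- **(G1)** $\mathbb P(|Z|\ge x)\le\exp(-x^2/2+x\sqrt\nu)$ for $x\ge0$. This follows from $\mathbb P(|Z|\ge\sqrt\nu+y)\le e^{-y^2/2}$ for $y\ge0$.
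- **(G2)** If $\mathcal K=-\mathcal K$, then $\mathbb P(Z\in v+\mathcal K)=e^{-|v|^2/2}\,\mathbb E[\mathbf 1_{\mathcal K}(Z)\cosh(v\cdot Z)]\ge e^{-|v|^2/2}\,\mathbb P(Z\in\mathcal K)$.
- **(G3)** A Gaussian $a\times b$ matrix with $a\ge b$ has expected operator norm at most $\sqrt a+\sqrt b$. With probability at least $1-2e^{-y^2/2}$, all its singular values lie within $\sqrt b+y$ of $\sqrt a$ [9].

### 7.1. Choosing the thresholds

**Lemma 7.1.** *For every $\theta\in[0,\pi/2]^k$ with $|\theta|\le R$, there is an admissible $\lambda\in[0,\Lambda]^k$ with $\langle\lambda,\tau(\theta)\rangle\le\rho_*$. Consequently, some $\lambda\in\mathcal W_u$ has $\langle\lambda,\tau(\theta)\rangle\le\rho_*+1/u$.*

*Proof.* Let $\chi(y)=4\arctan^2\sqrt y$, so that $\chi(\tau(x))=x^2$ for $0\le x<\pi$. Its derivative

$$\chi'(y)=\frac{\arctan\sqrt y}{\sqrt y}\cdot\frac4{1+y}$$

is positive and decreases from $\chi'(0)=4$. Hence $\chi$ is concave and $\chi(y)\le4y$.

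Put $z_i=\kappa\tau(\theta_i)\in[0,\kappa]$. We first show that

$$\sum_i\chi(z_i)\le c^2R^2. \tag{6}$$

For $x\in[0,\pi/2]$, define $\varphi=\varphi(x)\in[x,\pi)$ by $\tau(\varphi)=\kappa\tau(x)$. Then $\varphi(r)=cr$ and $\varphi'=\sin\varphi/\sin x$. As a function of $x^2$, the quantity $\varphi^2$ therefore has derivative $\varphi\sin\varphi/(x\sin x)>0$. Moreover,

$$\sin x\,\frac{\mathrm d}{\mathrm dx}\log\frac{\varphi\sin\varphi}{x\sin x}=\Big(\frac{\sin\varphi}\varphi+\cos\varphi\Big)-\Big(\frac{\sin x}x+\cos x\Big)\le0,$$

since $(\sin x)/x$ and $\cos x$ both decrease on $(0,\pi)$. Thus $\varphi^2$ is an increasing concave function of $x^2$. Jensen's inequality gives $\sum_i\varphi(\theta_i)^2\le k\varphi(r)^2=c^2R^2$, which is (6).

Now set

$$w_i=\chi'(z_i)\in[\chi'(\kappa),4],\qquad Y=\sum_iw_iz_i+\Big(c^2R^2-\sum_i\chi(z_i)\Big).$$

By (6) and $\chi(y)\le4y$,

$$Y\ge\kappa\sum_iw_i\tau(\theta_i)\qquad\text{and}\qquad Y\ge\tfrac14\chi'(\kappa)c^2R^2>0. \tag{7}$$

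If $|\psi|\ge cR$, concavity of $\chi$ gives

$$c^2R^2\le\sum_i\chi(\tau(\psi_i))\le\sum_i\chi(z_i)+\sum_iw_i\big(\tau(\psi_i)-z_i\big).$$

That is, $\sum_iw_i\tau(\psi_i)\ge Y$, so $\lambda=kw/Y$ is admissible.

The first inequality in (7) gives $\langle\lambda,\tau(\theta)\rangle\le\rho_*$. Since $\kappa\ge1$, we have $\chi'(\kappa)\ge\pi/(2\kappa^{3/2})$. The second inequality in (7) then gives $\lambda_i\le16/(\chi'(\kappa)c^2r^2)\le\Lambda$.

Finally, round each entry up to a multiple of $1/u$. This preserves admissibility. It adds at most $1/u$ to $\langle\lambda,\tau(\theta)\rangle$, because $\tau(\theta_i)\le1$. ∎

### 7.2. Proof of Theorem 3.2

Write $m=kd$. Implied constants depend only on $c$ and $r$. Fix $\lambda\in\mathcal W_u$, and let $\bar\lambda\le\Lambda+1$ be its average entry. Then $t_i=O(u\sqrt d)$, and

$$\tfrac12\sum_it_i^2y_i=mu^2\langle\lambda,y\rangle\quad\text{for all }y\in\mathbb R^k. \tag{8}$$

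Fix $L_1,L_2$ with principal angles $\theta$. Let $A$ and $B$ be the matrices whose columns are the bases in (1). For one Gaussian matrix $G$, let $q_\cap$ be the probability that both subspaces accept it, and $q_\cup$ the probability that at least one does.

**Step 1: a lower bound on $q_\cap$.** Put $\zeta=8\sqrt d$, and let $G_0$ have columns

$$(t_i+\zeta)\frac{a_i+b_i}{1+\cos\theta_i},\qquad i=1,\dots,k.$$

By (1), both $A^TG_0$ and $B^TG_0$ have singular values $t_i+\zeta$. Since $2/(1+\cos\theta_i)=1+\tau(\theta_i)$,

$$\tfrac12\|G_0\|_F^2=\tfrac12\sum_i(t_i+\zeta)^2\big(1+\tau(\theta_i)\big)=mu^2\big(\bar\lambda+\langle\lambda,\tau(\theta)\rangle\big)+O(mu).$$

Consider the symmetric set $\mathcal K=\{E:\|A^TE\|\le\zeta,\ \|B^TE\|\le\zeta\}$, defined with operator norms. By (G3) and Markov's inequality, it has Gaussian measure at least $1/2$. A perturbation of norm $\zeta$ moves each singular value by at most $\zeta$, so both subspaces accept every matrix in $G_0+\mathcal K$. By (G2),

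$$q_\cap\ge\exp\big(-mu^2(\bar\lambda+\langle\lambda,\tau(\theta)\rangle)-O(mu)\big). \tag{9}$$

**Step 2: the size of $q_\cup$.** Repeating Step 1 with columns $(t_i+\zeta)a_i$ shows that $L_1$ accepts with probability at least $\exp(-mu^2\bar\lambda-O(mu))$.

Conversely, acceptance by $L\in\{L_1,L_2\}$ implies $\|Q_L^TG\|_F^2\ge2mu^2\bar\lambda$. The matrix $Q_L^TG$ is Gaussian with at most $m$ entries, so (G1) applies. Together these bounds give

$$\log q_\cup=-mu^2\bar\lambda+O(mu). \tag{10}$$

**Step 3: an upper bound on $q_\cap$ when $|\theta|\ge cR$.** The spaces $\mathrm{span}(a_i,b_i)$ for $i\le k$ and $\mathrm{span}(b_j)$ for $j>k$ are mutually orthogonal. The largest eigenvalue of $a_ia_i^T+b_ib_i^T$ is $1+\cos\theta_i$. Put $\omega_i=1+\tau(\theta_i)\le2$ for $i\le k$, and $\omega_j=2$ for $j>k$. Summing over the columns of $G$ gives

$$\|\Pi_{L_1+L_2}G\|_F^2\ge\frac12\sum_{i\le k}\omega_i|G^Ta_i|^2+\frac12\sum_{j\le d}\omega_j|G^Tb_j|^2. \tag{11}$$

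Suppose both subspaces accept $G$, and let $\sigma_1,\dots,\sigma_k$ be the singular values of $B^TG$. The numbers $|G^Tb_j|^2$ form the diagonal of $B^TGG^TB$. They are therefore the image of $(\sigma_1^2,\dots,\sigma_k^2,0,\dots,0)$ under a doubly stochastic matrix.

A linear function on doubly stochastic matrices is minimized at a permutation. In a minimizing permutation, the zeros may be matched with the largest weights, namely those with $j>k$. Hence, for some permutation $\pi$ of $\{1,\dots,k\}$,

$$\sum_{j\le d}\omega_j|G^Tb_j|^2\ge\sum_{i\le k}t_i^2\big(1+\tau(\theta_{\pi(i)})\big)\ge2mu^2(\bar\lambda+1).$$

The last step uses (8), and (2) for the permuted angles.

The same bound holds for the first sum in (11). Thus $\|\Pi_{L_1+L_2}G\|_F^2\ge2mu^2(\bar\lambda+1)$. This projection is a Gaussian vector of dimension at most $2m$, so (G1) gives

$$q_\cap\le\exp\big(-mu^2(\bar\lambda+1)+O(mu)\big). \tag{12}$$

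**Step 4: collisions.** The two subspaces collide exactly when the first matrix accepted by either is accepted by both, or when neither accepts any. For fixed $\lambda$, the collision probability therefore lies between $q_\cap/q_\cup$ and $q_\cap/q_\cup+e^{-Nq_\cup}$. For large $u$, (10) and the choice of $N$ give $Nq_\cup\ge e^{mu^2/2}\ge mu^2$.

If $|\theta|\ge cR$, then (10) and (12) bound the collision probability by $e^{-mu^2+O(mu)}$ for every $\lambda\in\mathcal W_u$.

If $|\theta|\le R$, the vector supplied by Lemma 7.1 is chosen with probability

$$1/|\mathcal W_u|\ge\big((\Lambda+1)u+1\big)^{-k}\ge e^{-O(mu)}.$$

For that vector, (9) and (10) give $q_\cap/q_\cup\ge e^{-mu^2\rho_*-O(mu)}$.

This proves both bounds. Since $\rho_*<1$, we have $p_2<p_1$ once $u$ is large. ∎

### 7.3. Proof of Theorem 3.3

Following [15], we compare collision probabilities at two levels of noise. Let $Z_1,Z_2$ be independent Gaussian vectors with law $\gamma$.

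**Lemma 7.2.** *Let $f,g\ge0$ have norm one in $L^2(\gamma)$, and put $I(\omega)=\mathbb E[f(Z_1)\,g(Z_1\cos\omega+Z_2\sin\omega)]$. For $0<\theta<\varphi<\pi/2$,*

$$I(\varphi)\ge I(\theta)^{\tau(\varphi)/\tau(\theta)}.$$

The tools below come from the Bakry–Émery calculus [6] and the theory of Schrödinger bridges [7, 8]. In particular, (16) is a relative of the energy-transport inequality of Conforti and Tamanini [8]. We give a direct proof.

*Proof.* By approximation in $L^2(\gamma)$, we may assume that each of $f,g$ is a positive constant plus a nonnegative smooth function of compact support. This justifies the differentiations and integrations by parts below. Integrals without limits are taken against $\gamma$.

Let $P_tf(x)=\mathbb Ef(e^{-t}x+\sqrt{1-e^{-2t}}Z_1)$ be the Ornstein–Uhlenbeck semigroup. It is self-adjoint and satisfies $\nabla P_t=e^{-t}P_t\nabla$. Its generator $\mathcal L=\Delta-x\cdot\nabla$ satisfies $\int f\mathcal Lg=-\int\nabla f\cdot\nabla g$.

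Put $F(T)=\int fP_Tg$ and $E(T)=-\log F(T)\ge0$. If $e^{-T}=\cos\omega$, then $F(T)=I(\omega)$ and $\tanh(T/2)=\tau(\omega)$. So it suffices to show that $E(T)/\tanh(T/2)$ is nonincreasing.

Fix $T>0$ and write $F=F(T)$. For $0\le t\le T$, set $f_t=P_tf$, $g_t=P_{T-t}g$, and

$$\alpha(t)=\frac1F\int\frac{|\nabla f_t|^2}{f_t}\,g_t,\qquad \beta(t)=\frac1F\int\frac{|\nabla g_t|^2}{g_t}\,f_t.$$

For every $t$ we have $E'(T)=F^{-1}\int\nabla f_t\cdot\nabla g_t$. By Cauchy–Schwarz,

$$\sqrt{\alpha(t)\beta(t)}\ge E'(T). \tag{13}$$

For $s<t$, the commutation rule and Cauchy–Schwarz give $|\nabla f_t|^2/f_t\le e^{-2(t-s)}P_{t-s}(|\nabla f_s|^2/f_s)$. Integrate against $g_t$ and use $P_{t-s}g_t=g_s$. With the symmetric argument for $g$, this yields

$$\alpha(t)\le e^{-2(t-s)}\alpha(s),\qquad \beta(t)\ge e^{2(t-s)}\beta(s). \tag{14}$$

Next, $\mathcal L(f_t\log f_t)=(1+\log f_t)\mathcal Lf_t+|\nabla f_t|^2/f_t$. Hence $\frac{\mathrm d}{\mathrm dt}\int g_tf_t\log f_t=-F\alpha(t)$, and similarly $\frac{\mathrm d}{\mathrm dt}\int f_tg_t\log g_t=F\beta(t)$. Therefore

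$$\int_0^T(\alpha+\beta)\,\mathrm dt=\int\frac{fP_Tg}F\log\frac f{P_Tg}+\int\frac{gP_Tf}F\log\frac g{P_Tf}\le2E(T). \tag{15}$$

The last step applies Jensen's inequality to the probability densities $fP_Tg/F$ and $gP_Tf/F$, and uses $\int f^2=\int g^2=1$.

We claim that

$$E(T)\ge E'(T)\sinh T. \tag{16}$$

This is clear if $E'(T)\le0$. Otherwise $\alpha,\beta>0$ by (13), and we put $\ell=\frac12\log(\beta/\alpha)$. By (13), $\frac12(\alpha+\beta)\ge E'(T)\cosh\ell$. By (14), $\ell(T-t)-\ell(t)\ge2(T-2t)$ for $t\le T/2$. Since $\cosh x+\cosh y\ge2\cosh\frac{x-y}2$, inequality (15) gives

$$E(T)\ge E'(T)\int_0^{T/2}2\cosh(T-2t)\,\mathrm dt=E'(T)\sinh T.$$

The logarithmic derivative of $\tanh(T/2)$ is $1/\sinh T$, so (16) gives the required monotonicity. ∎

*Proof of the theorem.* Concatenate $\lceil\log2/\log(1/p_1)\rceil$ independent functions. This preserves the exponent and the condition $\log(1/p_1)=o(D)$, so we may assume $p_1\le1/2$.

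Fix $0<\theta<r$ and $cr<\varphi<\pi/2$, and put $\nu=\tau(\varphi)/\tau(\theta)>1$. Write $\mathbb R^D=\mathbb R^{D'}\oplus W$ orthogonally, with $\dim W=d-k$. Let $Z_1,Z_2$ be independent Gaussian $D'\times k$ matrices. For $\omega\in\{\theta,\varphi\}$, define

$$L_1=\mathrm{range}(Z_1),\qquad L_2=\mathrm{range}(Z_1\cos\omega+Z_2\sin\omega)\oplus W.$$

Let $p(\omega)$ be their collision probability, over both the matrices and the hash function.

*The pair is near for $\theta$ and far for $\varphi$.* Choose $\mu>1$ with $\mu\sin\theta\le\sin r$ and $\sin\varphi\ge\mu\sin cr$. By (G3) and $d=o(D)$, the matrix $Z=[Z_1\ Z_2]$ has condition number at most $\mu$, except with probability $\epsilon=e^{-\Omega(D)}$.

In $\mathbb R^{2k}$, each unit vector $(y,0)$ is at distance $\sin\omega$ from the subspace $\{(y'\cos\omega,y'\sin\omega):y'\in\mathbb R^k\}$. Apply $Z$, and note that $W$ is orthogonal to its range. When the condition number is at most $\mu$, each unit vector of $L_1$ is then at distance between $\mu^{-1}\sin\omega$ and $\mu\sin\omega$ from $L_2$. So all principal angles are at most $r$ when $\omega=\theta$, and at least $cr$ when $\omega=\varphi$. Hence

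$$p(\theta)\ge p_1-\epsilon,\qquad p(\varphi)\le p_2+\epsilon. \tag{17}$$

*Comparing the two probabilities.* Fix the hash function, or the pair of functions. Let $\mathcal A_j$ be the set of $D'\times k$ matrices whose range gets label $j$ as a query. Let $\mathcal B_j$ be the set of those whose range, added to $W$, gets label $j$ as a database element. Put $w_j=\sqrt{\gamma(\mathcal A_j)\gamma(\mathcal B_j)}$. By Cauchy–Schwarz, $\sum_jw_j\le1$.

For $w_j>0$, let $I_j$ be the function in Lemma 7.2 for the normalized indicators of $\mathcal A_j$ and $\mathcal B_j$. The collision probability for this hash function is $\sum_jw_jI_j(\omega)$. By the lemma and Jensen's inequality,

$$\sum_jw_jI_j(\varphi)\ge\sum_jw_jI_j(\theta)^\nu\ge\Big(\sum_jw_jI_j(\theta)\Big)^\nu.$$

Averaging over the hash function and using Jensen's inequality again gives $p(\varphi)\ge p(\theta)^\nu$.

By (17) and $p_1=e^{-o(D)}$, we get $p_2\ge(p_1-\epsilon)^\nu-\epsilon=(1-o(1))p_1^\nu$. Since $p_1\le1/2$, the exponent is at least $1/\nu-o(1)$. Now let $\theta\uparrow r$ and $\varphi\downarrow cr$. ∎

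### 7.4. Proof of Proposition 4.1

Constants here depend only on $s,M,\varepsilon,\rho$.

**Cluster children.** In step 2 of Algorithm 1, the sum $\sum_i(z\cdot v^i)^2$ is at most $s$ and has average above $\xi$. Each round therefore removes at least $\xi|P'|/(2s)\ge\xi p_2|P|/(2s)$ items. So there are $O(1)$ rounds.

Passing to a cluster child raises $\sum_i|\Pi_Kv^i|^2$ by at least $\xi/2$ for each of its items. This sum never exceeds $s$. Hence any path has at most $J=\lceil2s/\xi\rceil$ cluster edges, and $\dim K\le J$. The grids thus produce $O(1)$ parts, and each node has at most $C_0=O(1)$ cluster children.

When step 4 is reached, we have

$$\frac1{|P'|}\sum_{v\in P'}(z\cdot v^i_\perp)^2\le\xi\quad\text{for all } i \text{ and all unit } z\perp K. \tag{18}$$

**Correctness.** Call an item *good* if it satisfies (4). In particular, $v_*$ is good. We show that searching a node containing $v_*$ outputs a good item with probability at least $1/2$. The induction is on $(H-\ell)+(J-\dim K)$.

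The claim is clear at level $H$. It follows by induction if $v_*$ enters a child in step 2 or 3, since all those children are searched. So suppose $v_*\in P'$ in step 4.

Call $v\in P'$ *typical* if $|x^i_\perp\cdot v^i_\perp|\le\delta$ for all $i$. By (18) and Markov's inequality, the fraction of items that are not typical is at most $s\xi/\delta^2\le1/4$. If every typical item is good, the sample is good with probability at least $3/4$.

Otherwise some typical $v$ violates (4) at some index $i$, which we drop from the notation. By (5),

$$|x-v|^2-|x-v_*|^2=2x\cdot(v_*-v)\le2x_\perp\cdot v_{*\perp}+4\delta.$$

Since $\varepsilon=8\delta$, the violation of (4) gives

$$2x_\perp\cdot v_{*\perp}>(M-1)|x-v_*|^2+4\delta\ge2(M-1)\big(|x_\perp||v_{*\perp}|-x_\perp\cdot v_{*\perp}\big)+4\delta.$$

It follows that $x_\perp\ne0$, that $|v_{*\perp}|\ge\delta$, and that the cosine of the angle between them exceeds $1-1/M$. Their lines are thus within angle $\theta_0$.

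Each hash function drawn for this index sends the query to a child containing $v_*$ with probability at least $p_1$. By induction, it leads to a good item with probability at least $p_1/2$. The $\lceil2/p_1\rceil$ trials are independent, so one succeeds with probability at least $1-e^{-1}>1/2$.

**Cost.** At each node the query follows at most $C_0$ cluster edges and at most $S$ edges that raise the level. Number these choices, and call a sequence of choices a *route*. A route has at most $J$ choices of the first kind and $H$ of the second. The number of routes is therefore at most

$$S^H(H+2)^{O(1)}=O\big(n^{\rho'}(\log 2n)^{O(1)}\big)=O(n^\rho).$$

Conditional on a node, each choice that raises the level leads to a set of expected size at most $2p_2|P|$. This is immediate in step 3. In step 4, put $z=x^i_\perp/|x^i_\perp|$. A hashed item whose line is within angle $\varphi_0$ of $z$ satisfies $|z\cdot v^i_\perp|\ge\delta\cos\varphi_0$. By (18), there are at most $p_2|P'|$ such items. Every other hashed item collides with the query with probability at most $p_2$.

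Thus each route to level $H$ ends with at most $n(2p_2)^H\le1$ items in expectation. The list has expected length $O(n^\rho)$. Each visited node costs $O(D)$ operations besides its output, which proves the query bound.

A fixed item enters at most one cluster child, or at most $S$ other children, of any node. By the same count, it belongs to $O(n^\rho)$ nodes. So there are $O(n^{1+\rho})$ nodes, each storing $O(D)$ numbers in addition to pointers to its items. Finally, $z$ in step 2 can be found as a top eigenvector, so preprocessing takes polynomial time. ∎

### 7.5. Proof of Theorem 3.5

By continuity, choose $c'\in(1,c)$ so that the values $R_0'$ and $M$ obtained from (3) with $c'$ in place of $c$ satisfy $1/(2M-1)<\rho_0+\eta$. Let $\varepsilon>0$ be a small constant, to be chosen at the end.

Let $y_1,\dots,y_s$ be an $\varepsilon$-net of the unit sphere of $\mathbb R^k$. Let $\mathcal O$ be a finite $\varepsilon$-net, in operator norm, of the $d\times k$ matrices with orthonormal columns. For each $L\in X$ and $O\in\mathcal O$, form $V=Q_LO$ and store the item $(Vy_1,\dots,Vy_s)$, labeled by $L$.

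Apply Proposition 4.1 to these $O(n)$ items with $\rho=\rho_0+\eta$. Given a query $L_1$, put $U=Q_{L_1}$ and search with $(Uy_1,\dots,Uy_s)$. Return the label in the output list that is closest to $L_1$. The time and space bounds follow from the proposition.

Suppose $L_*\in X$ has principal angles $\theta_1\le\dots\le\theta_k$ with $L_1$, where $|\theta|\le R$. Take bases as in (1). The vectors $e_i=U^Ta_i$ form an orthonormal basis of $\mathbb R^k$. The matrix $V_0=\sum_{i\le k}b_ie_i^T$ has orthonormal columns in $L_*$, and

$$U^TV_0=\sum_i\cos\theta_i\,e_ie_i^T.$$

Some stored item $v_*$ comes from a matrix within $\varepsilon$ of $V_0$. With probability at least $1/2$, the list contains an item satisfying (4) for this $v_*$. Let $V$ be its matrix and $L'$ its label. Passing from the net to the whole sphere, we obtain

$$1-Uy\cdot Vy\le M(1-Uy\cdot V_0y)+O(\varepsilon)\quad\text{for all unit }y\in\mathbb R^k,$$

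where the implied constant depends only on $M$.

Since $Vy$ is a unit vector of $L'$, every unit $y\in\mathrm{span}(e_1,\dots,e_i)$ satisfies

$$|Q_{L'}^TUy|\ge Uy\cdot Vy\ge1-M(1-\cos\theta_i)-O(\varepsilon).$$

Let $\theta_1'\le\dots\le\theta_k'$ be the principal angles between $L_1$ and $L'$. The max–min characterization of singular values gives

$$1-\cos\theta_i'\le M(1-\cos\theta_i)+O(\varepsilon).$$

If $\theta_i\le R_0'$, the monotonicity noted after Theorem 3.5 gives $M(1-\cos\theta_i)\le1-\cos c'\theta_i$. Hence $\theta_i'\le c'\theta_i+O(\sqrt\varepsilon)$.

If $\theta_i>R_0'$, then $R_0'=\pi/(2c')$, because $\theta_i\le R$. In that case $\theta_i'\le\pi/2<c'\theta_i$.

Therefore $\mathrm{dist_G}(L_1,L')\le c'R+O(\sqrt{k\varepsilon})$, which is less than $cR$ when $\varepsilon$ is small enough. ∎
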